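# The Worst-Case Number of Cuts in Benson's Outer Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's algorithm for multiple objective linear programming builds a polytope $Y$ in outcome space from supporting cuts. The number of cuts is known to be at most the number of faces of $Y$. We show that the number of faces, rather than the number of facets, governs the worst case. For each $p\ge3$ we give a problem with $p$ objectives, $3p$ variables and $p+1$ efficient extreme outcomes, for which $Y$ has $3p$ facets and the algorithm makes more than $2^{p-1}$ cuts. This happens when the interior point is the midpoint of the ideal and anti-ideal points, a deepest vertex is selected, and the dual solution with the normal of least norm is used. For fixed $p\ge4$, the maximum number of cuts over all legal runs for which $Y$ has at most $f$ facets is $\Theta(f^{\lfloor p/2\rfloor})$. For fixed $p\ge5$, some runs make $\Omega(N^{\lfloor (p+1)/3\rfloor})$ cuts although $Y$ has at most $N$ vertices and facets in total. These lower bounds assume exact arithmetic and need special interior points: for almost every interior point, every cut defines a facet.

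**Key words:** Efficient set, Lower bound, Multiple objective linear programming, Outer approximation, Worst-case complexity

## 1. Introduction and motivation

Consider the multiple objective linear program

$$\text{(MOLP)}\qquad \text{VMAX}:\ Cx,\quad \text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},$$

where $X$ is nonempty and compact and $C$ has $p\ge2$ rows. Benson [1] argued that the efficient outcomes of this problem are usually much simpler than its efficient decisions, and he gave an algorithm that works with the outcomes directly. It encloses a polytope $Y\subseteq\mathbb R^p$ in a simplex and repeatedly cuts off a vertex lying outside $Y$. Each cut requires solving at least one linear program over $X$. We ask whether a simple efficient outcome set guarantees a small number $K$ of cuts.

Every facet of $Y$ that the initial simplex does not supply needs its own cut. A cut may, however, touch $Y$ in a face of lower dimension, and the known upper bounds on $K$ count all faces; see Ehrgott, Löhne and Shao [2] and Csirmaz [3, Theorem 6]. If $Y$ has $f$ facets, they give $K\le2^f$. For fixed $p$, the Upper Bound Theorem [4] gives $K=O(f^{\lfloor p/2\rfloor})$.

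This gap has prompted several modifications. Bökler and Mutzel [5] use lexicographic optimization to avoid redundant cuts in the dual variant of the algorithm. Bökler [6] and Csirmaz [3] give separation procedures that always return facets; see also [7]. We know of no earlier example in which the unmodified algorithm makes more than polynomially many cuts in terms of $f$.

The lower bounds known to us concern other costs. Avis, Bremner and Seidel [8] and Bremner [9] show that the intermediate polytopes of incremental methods can have many vertices, but in their setting each facet is inserted once. Burton and Ozlen [10] study the many nonefficient vertices of $Y$.

We prove the following.

* There are problems with only $p+1$ efficient extreme points, in both the decision set and the outcome set, on which a natural deterministic implementation makes more than $2^{p-1}$ cuts. Exponentially long runs also occur with suitable basic dual solutions. With a suitable order of vertices, they occur for *every* solver that returns relative interior dual solutions (Theorem 3.1).
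* For fixed $p\ge4$, the bound $O(f^{\lfloor p/2\rfloor})$ is attained by some runs. For fixed $p\ge5$, some runs have $K=\Omega(N^{\lfloor(p+1)/3\rfloor})$, where $N$ counts the vertices and facets of $Y$ together (Corollary 4.1).

These are worst-case statements about choices that the algorithm leaves open. They cannot hold for all choices, because a generic interior point produces only facet cuts (Proposition 2.3). The interior point recommended in [1] can, however, be a bad one.

Section 2 describes the possible cuts and gives a mechanism for producing long runs. Section 3 contains the exponential examples, and Section 4 treats a fixed number of objectives. Section 5 draws conclusions.

## 2. Theoretical prerequisites

Let $e$ be the vector of ones and $e_i$ the $i$th unit vector. The anti-ideal point $y^{AI}$ and the ideal point are the componentwise minimum and maximum of $Cx$ over $X$. Choose $\hat y<y^{AI}$, and put

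$$P=CX-\mathbb R^p_+,\qquad Y=\{y\in P\mid y\ge\hat y\}.$$

The vertices of $P$ are the vertices of $Y$ that are strictly greater than $\hat y$. They form the set $E$ of efficient extreme outcomes [1, Theorem 3.2]. For standard facts about polytopes we refer to [11].

The algorithm of [1] chooses $\bar p\in\operatorname{int}Y$ and starts from the simplex

$$S^0=\{y\mid y\ge\hat y,\ \langle e,y\rangle\le\max_{y'\in Y}\langle e,y'\rangle\}.$$

While $S^k\ne Y$, it selects any vertex $y^k$ of $S^k$ outside $Y$ and finds the boundary point

$$w^k=\lambda_ky^k+(1-\lambda_k)\bar p,\qquad 0<\lambda_k<1,$$

of $Y$. It then takes any optimal solution $(u,v)$ of

$$\min\ \langle b,v\rangle-\langle w^k,u\rangle,\quad\text{s.t. } A^Tv\ge C^Tu,\quad \langle e,u\rangle\ge1,\quad u\ge0, \tag{1}$$

and obtains $S^{k+1}$ by adding the cut $\langle u,y\rangle\le\langle b,v\rangle$ to $S^k$.

A *run* is an execution in exact arithmetic with any legal choices, and $K$ is its number of cuts. A *solver* is a rule for choosing an optimal solution of (1). We call a solver *interior* if it always chooses from the relative interior of the optimal set. This is the kind of solution to which interior-point methods converge [12].

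Suppose that $Y$ is described by affine inequalities $\ell_j\ge0$ with $\ell_j(\bar p)>0$. Define the *depth* of a point $y\notin Y$ by

$$\gamma(y)=\max_j\frac{-\ell_j(y)}{\ell_j(\bar p)}. \tag{2}$$

Then $\lambda_k=1/(1+\gamma(y^k))$, and the inequalities tight at $w^k$ are those that attain the maximum in (2) for $y=y^k$. The *deepest vertex rule* selects a vertex of largest depth, or equivalently of smallest $\lambda_k$.

PROPOSITION 2.1. *The point $w^k$ lies in $\operatorname{int}S^k$. Let $J$ index the inequalities tight at $w^k$. The cuts that (1) can produce are exactly the inequalities $\sum_{j\in J}\pi_j\ell_j\ge0$, where $\pi$ is a probability vector. The cut of an interior solver can be written with $\pi_j>0$ for all $j\in J$.*

*Proof.* The first claim holds because $\bar p\in\operatorname{int}S^k$, $y^k\in S^k$ and $\lambda_k<1$. In particular $w^k>\hat y$, so $Y$ and $P$ have the same normal cone $\mathcal N$ at $w^k$. This cone is nonzero, lies in $\mathbb R^p_+$, and is generated by the outer normals of the tight inequalities.

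Every feasible solution of (1) satisfies

$$\langle b,v\rangle\ge\max_{y\in P}\langle u,y\rangle\ge\langle u,w^k\rangle.$$

For each $u\ge0$, linear programming duality supplies a $v$ that makes the first inequality an equation. The second is an equation exactly when $u\in\mathcal N$. Thus (1) has value zero, and its optimal set projects onto $\{u\in\mathcal N\mid\langle e,u\rangle\ge1\}$. This proves the second claim.

Linear maps carry relative interiors onto relative interiors [13, Theorem 6.6]. An interior solver therefore returns a vector $u$ in the relative interior of $\mathcal N$. Such a vector is a positive combination of all the generators. □

The next bound is the known one [2, 3].

PROPOSITION 2.2. *In every run, $K$ is at most the number of nonempty proper faces of $P$, and hence at most that of $Y$.*

*Proof.* The smallest face of $P$ containing $w^k$ lies in the hyperplane of cut $k$. For $j>k$, the point $w^j\in\operatorname{int}S^j$ is not on this hyperplane. Different iterations therefore give different faces of $P$. Each such face has a vertex greater than $\hat y$, so they also give different faces of $Y$. □

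A generic choice in a separation problem tends to produce a facet; compare Conforti and Wolsey [14]. Here this principle takes the following form.

PROPOSITION 2.3. *Given $Y$, there is a finite union of hyperplanes with the following property. If $\bar p$ lies outside it, then in every run each $w^k$ is in the relative interior of a facet of $Y$, and each cut defines that facet.*

*Proof.* Consider the arrangement of the facet hyperplanes of $Y$ and $S^0$, and let $W$ be the finite set of its vertices outside $Y$. For each $y\in W$ and each face $F$ of $Y$ of dimension at most $p-2$, exclude a hyperplane containing $F\cup\{y\}$.

If all cuts so far define facets, then $y^k\in W$. Since $\bar p$ lies on the line through $y^k$ and $w^k$, the point $w^k$ lies in no face of dimension at most $p-2$. The claim follows by induction. □

PROPOSITION 2.4. *Let $P$ be any polyhedron with recession cone $-\mathbb R^p_+$ whose vertices are all greater than $\hat y$. Then $P$ and $Y=P\cap\{y\ge\hat y\}$ arise from a problem (MOLP). The polytope $Y$ has $p$ more facets than $P$ and at most $2^p|E|$ vertices.*

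*Proof.* Take the unit simplex for $X$ and the vertices of $P$ for the columns of $C$. Every facet of $P$ gives a facet of $Y$, and so does each bound $y_j\ge\hat y_j$.

Let $y$ be a vertex of $Y$, and delete the coordinates in which $y_j=\hat y_j$. What remains is a vertex of the corresponding coordinate projection of $P$, and hence the projection of a point of $E$. There are $2^p$ sets of coordinates to delete. □

All our examples use one mechanism. The polytope $Y$ is obtained from a larger polytope by pushing part of its boundary towards $\bar p$. Rays from $\bar p$ then match faces of the old boundary with faces of the new one.

To state this precisely, let $Y'$ be a polytope and let $\sigma_1,\dots,\sigma_r,t$ be affine functions with

$$Y=\{y\in Y'\mid\sigma_i(y)\ge t(y),\ i=1,\dots,r\},\qquad \sigma_1(\bar p)=\dots=\sigma_r(\bar p)>t(\bar p). \tag{3}$$

Suppose that a run has reached a polytope $S$ such that

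$$\sigma_1,\dots,\sigma_r\ge0\ \text{ on } S,\qquad S^+:=\{y\in S\mid t(y)>0\}\subseteq Y'. \tag{4}$$

Put $I(y)=\{i\mid\sigma_i(y)=0\}$, and let $\mathcal I$ be the family of nonempty sets $I(y)$ with $y\in S^+$. Call a number $\eta>0$ *safe* if each $I\in\mathcal I$ equals $I(y)$ for some $y\in S^+$ satisfying

$$t(y)\le\eta\,\sigma_i(y)\quad\text{for all } i\notin I.$$

THEOREM 2.1. *Assume (3) and (4).*

(a) *If a vertex $y\in S^+$ with $I(y)\neq\emptyset$ is selected in this or a later iteration, then the possible cuts are*

$$\sum_{i\in I(y)}\pi_i\sigma_i\ge t, \tag{5}$$

*where $\pi$ is a probability vector on $I(y)$.*

(b) *Such vertices can be selected so that the run makes at least $|\mathcal I|$ further cuts, provided that all the weights $\pi_i$, $i\in I(y)$, in these cuts are safe.*

*Proof.* (a) The point $y$ satisfies the inequalities of $Y'$. The functions $\sigma_i-t$ have a common positive value at $\bar p$. At $y$ their smallest value is $-t(y)<0$, attained exactly for $i\in I(y)$. Now apply (2) and Proposition 2.1.

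(b) List $\mathcal I$ in order of nonincreasing cardinality. We select one vertex for each set in turn. Suppose that the sets before $I$ have been treated, and let $\eta$ be the smallest weight used for them. Take a point $y$ for $I$ as in the definition of a safe number. If $I$ is the first set, take any $y\in S^+$ with $I(y)=I$.

Every earlier set contains an index $i\notin I$. The left side of its cut (5) is therefore at least $\eta\sigma_i(y)\ge t(y)$ at $y$. Thus $y$ belongs to the current polytope, and to its face defined by $\sigma_i=0$, $i\in I$.

Let $y'$ be a vertex of this face maximizing $t$. Then $t(y')>0$, so $y'\notin Y$ and $I\subseteq I(y')\in\mathcal I$. If $I(y')$ were larger than $I$, its cut would already have been made and would imply $t(y')\le0$. Hence $I(y')=I$, and we select $y'$. □

## 3. Exponentially long runs

Fix $p\ge3$ and define

$$a_i=4^{i-p-1},\quad c_i=a_i/p\quad(i<p),\qquad c_p=M=4^{p+2},$$

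$$\alpha=1+\langle c,e\rangle,\qquad\rho=2M/c_1.$$

Note that $a_i\le1/16$ and $\sum_{i<p}a_i<1/12$. For $x\in\mathbb R^p$, put $t(x)=1-\langle c,x\rangle$, and let

$$D=\{x\in\mathbb R^p\mid x_i\ge0,\ x_i\ge t(x),\ i=1,\dots,p\}.$$

For a positive vector $q$, consider the problem

$$\text{VMAX}:\ (-q_1x_1,\dots,-q_px_p),\quad\text{s.t. } x\in D,\ x\le2\rho e.$$

With slack variables it has $2p$ equations and $3p$ variables. We use three versions.

* Problem (M1) has $q=e$.
* Problem (M2) has $q=(1/p,\dots,1/p,M)$.
* Problem (M3) is (M1) with additional variables $s_1,\dots,s_{p-1}\ge0$ and the constraints

$$x_i-s_i\ge0,\qquad x_p-s_i\ge0\qquad(i<p), \tag{6}$$

$$\frac1{2p}\sum_{i<p}s_i+\frac{p+1}{2p}\,x_p+\langle c,x\rangle\ge1. \tag{7}$$

Every $x\in D$ satisfies (6) and (7) with $s_i=\min_jx_j$, so (M3) has the same outcomes as (M1). Each number in the three problems has $O(p)$ bits.

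The ideal point is $0$ and $y^{AI}=-2\rho q$. Throughout this section we take

$$\hat y=-3\rho q,\qquad\bar p=-\rho q. \tag{8}$$

Thus $\bar p$ is the midpoint of the ideal and anti-ideal points.

We describe outcome space in the coordinates $x_i=-y_i/q_i$. In these coordinates,

$$P=D,\qquad Y=D\cap\{x\le3\rho e\},\qquad \bar p=\rho e,\qquad S^0=\{x\le3\rho e\mid\langle q,x\rangle\ge\beta\},$$

where $\beta=\min_{x\in D}\langle q,x\rangle$. Since $0\notin D$ and $e_p/M\in D$, we have $0<\beta\le1$.

PROPOSITION 3.1. *The vertices of $D$ are $e/\alpha$ and $e_i/c_i$, $i=1,\dots,p$. It has $2p$ facets and $3\cdot2^p-5$ nonempty proper faces.*

*Proof.* Write $x\in D$ as $\theta e+z$, where $\theta=\min_ix_i\ge0$ and $z\ge0$. The constraints give $\alpha\theta+\langle c,z\rangle\ge1$. Hence $x$ is at least a convex combination of the listed points. Each listed point is determined by $p$ independent tight constraints, so these points are the vertices.

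If constraints of both kinds are tight at $x$, then $t(x)=0$, and both kinds are tight for the same indices. The nonempty sets of tight constraints are therefore of three types:

* only $x_i\ge t$, for any nonempty set of indices;
* only $x_i\ge0$, for any nonempty proper set of indices;
* both, for any nonempty proper set of indices.

The first type is realized near $e/\alpha$. The others are realized by vectors of prescribed support with $t<0$ and $t=0$, respectively. This gives the count of faces. Each constraint can be the only tight one, so each defines a facet. □

In (M1) and (M2), the objective map is injective on the feasible set. These two problems therefore have only $p+1$ efficient extreme points in decision space as well.

REMARK 3.1. In [1] it is suggested to take for $\bar p$ a strict convex combination of $y^{AI}$ and $Cx^*$, where $x^*\in X$ maximizes $\theta$ subject to $Cx\ge y^{AI}+\theta e$. For (M1) and (M3) we have $Cx^*=-e/\alpha$, so (8) follows this suggestion.

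PROPOSITION 3.2. *With the deepest vertex rule, any tie-breaking and any solver, the first $p$ cuts are $x_i\ge0$, $i=1,\dots,p$, in some order.*

*Proof.* Besides $3\rho e$, the simplex $S^0$ has one vertex $v^i$ for each $i$. Its $i$th coordinate is $-\mu_i$ and its other coordinates are $3\rho$, where

$$\mu_i=\frac{3\rho\sum_{j\ne i}q_j-\beta}{q_i}\ge\frac{2\rho-1}{M}\ge\frac\rho M.$$

The vertex $v^i$ is the unique minimizer of $x_i$ on $S^0$.

Suppose that the cuts so far are some, but not all, of the inequalities $x_i\ge0$. Let $\mu$ be the largest $\mu_i$ among the missing indices. Every point $x$ of the current polytope satisfies $x\ge-\mu e$ and has a positive coordinate. Hence, for every $j$,

$$\frac{t(x)-x_j}{\rho\alpha-1}\le\frac{1+\mu(\alpha-c_1)}{\rho\alpha-1}<\frac\mu\rho.$$

The last inequality is equivalent to $\rho+\mu<\rho c_1\mu=2M\mu$, which follows from $\rho\le M\mu$.

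The left side is the term of (2) belonging to $x_j\ge t$. The term belonging to $x_j\ge0$ is $-x_j/\rho\le\mu/\rho$, and the upper bounds contribute nonpositive terms. The deepest vertices are therefore the $v^i$ with $i$ missing and $\mu_i=\mu$. At such a vertex only $x_i\ge0$ attains the maximum in (2), so this is the next cut. □

The run has now reached

$$S^p=\{x\mid0\le x\le3\rho e,\ \langle q,x\rangle\ge\beta\}.$$

Conditions (3) and (4) hold with $S=Y'=S^p$ and $\sigma_i(x)=x_i$.

We next make the deepest vertex rule count in binary. The idea is in the spirit of Klee and Minty [15], and the cuts resemble the canonical cuts of Balas and Jeroslow [16].

Order the nonempty sets $T\subseteq\{1,\dots,p-1\}$ by increasing $\sum_{j\in T}2^j$. For each $T$, let $\pi^T\in\mathbb R^p$ be a probability vector that vanishes on $T$. Assume that for all $j<p$ with $j\notin T$,

$$\frac1{2p}\le\pi^T_j\le\frac1p-c_j,\qquad\text{and}\qquad \pi_j^{T'}\ge\pi_j^T\ \text{ whenever }\ \emptyset\ne T'\subseteq T. \tag{9}$$

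PROPOSITION 3.3. *Assume (9). Add to $S^p$ the cuts $\langle\pi^{T'},x\rangle\ge t(x)$ for all $T'$ preceding $T$. The resulting polytope has a unique deepest vertex outside $Y$. This vertex has support $T$, and $t$ is positive there.*

*Proof.* A point $x\in S^p\setminus Y$ has depth $(t(x)-\min_ix_i)/(\rho\alpha-1)$, and $\min_ix_i\ge0$. It is therefore enough to show that $t$ has a unique maximizer on the polytope, with support $T$ and positive value.

If $T=\{1\}$, no cuts have been added. The ratio $c_i/q_i$ is smallest only for $i=1$, and $c_1/q_1<1$. The unique maximizer is thus $(\beta/q_1)e_1$, where $t>0$.

Now let $T\ne\{1\}$. For $j\in T$ put

$$T_j=\{1,\dots,j-1\}\cup\{i\in T\mid i>j\}.$$

This set is nonempty, precedes $T$, and contains every element of $T$ except $j$. Define $z^*_j=1/\pi_j^{T_j}$ for $j\in T$, and $z^*_j=0$ otherwise. Let $x^*=z^*/(1+\langle c,z^*\rangle)$, so that $t(x^*)=1/(1+\langle c,z^*\rangle)>0$.

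We first check that $x^*$ is feasible. Let $T'$ precede $T$, and let $j$ be the largest index in which the two sets differ. Then $j\in T$ and $T'\subseteq T_j$. By (9),

$$\langle\pi^{T'},z^*\rangle\ge\pi_j^{T'}z_j^*\ge1,$$

so $x^*$ satisfies the cut of $T'$. Condition (9) also gives $\sum_{j\in T}(1/p-c_j)z_j^*\ge1$. Hence $\langle q,x^*\rangle\ge\sum_jx^*_j/p\ge1\ge\beta$. Finally, $0\le x^*\le2pe\le3\rho e$.

Next let $x$ be any point of the polytope with $t(x)>0$, and put $z=x/t(x)$. Then $z\ge0$, $1/t(x)=1+\langle c,z\rangle$, and $\langle\pi^{T_j},z\rangle\ge1$ for $j\in T$. Consider the vector

$$d=\sum_{j\in T}c_jz_j^*\,\pi^{T_j}.$$

For $i\in T$ we have $d_i=c_i$. For $i\notin T$ with $i<p$, only indices $j<i$ contribute, and (9) gives $d_i\le2\sum_{j<i}c_j<c_i$. Also $d_p\le2p\sum_{j<p}c_j<1<c_p$. Consequently

$$\langle c,z\rangle\ge\langle d,z\rangle\ge\sum_{j\in T}c_jz_j^*=\langle c,z^*\rangle.$$

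Equality throughout forces $z$ to vanish outside $T$ and $\langle\pi^{T_j},z\rangle=1$ for all $j\in T$, so that $z=z^*$. Thus $x^*$ is the unique maximizer of $t$. □

THEOREM 3.1. *Let $p\ge3$, and choose $\hat y$ and $\bar p$ by (8). In each of the three problems, $|E|=p+1$ and $Y$ has $3p$ facets.*

(a) *For (M1) and every interior solver, some selection of vertices gives $K\ge2^p+p-3$.*

(b) *For (M2), suppose that the solver minimizes the Euclidean norm of $u$ over the optimal set of (1). Then the deepest vertex rule gives $K>2^{p-1}$, however ties are broken.*

(c) *For (M3), there is a solver that returns only basic optimal solutions of (1) and for which the deepest vertex rule gives $K>2^{p-1}$, however ties are broken.*

*Every run on these problems has $K<3\cdot2^p$.*

*Proof.* The counts and the upper bound follow from Propositions 2.2, 2.4 and 3.1.

(a) Make the first $p$ cuts as in Proposition 3.2. Here $q=e$, and inspection of the vertices of $D$ gives $\beta=1/M$. No point of $S^p$ with $t>0$ has support $\emptyset$ or $\{p\}$.

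For any other proper subset of $\{1,\dots,p\}$, take $x\ge0$ with that support and $\langle c,x\rangle=1$. Then $\langle e,x\rangle>1/M$ and $x\le3\rho e$. For small $\delta>0$, the point $(1-\delta)x$ lies in $S^p$ and has $t=\delta$. Thus $|\mathcal I|=2^p-3$, and letting $\delta$ tend to zero shows that every positive number is safe. Proposition 2.1 and Theorem 2.1(b) give the claim.

For (b) and (c), we show that at a vertex with support $T$ and $t>0$ the solver returns the cut $\langle\pi^T,x\rangle\ge t(x)$, where the vectors $\pi^T$ satisfy (9). Propositions 3.2 and 3.3 then give $K\ge p+2^{p-1}-1$.

(b) By Theorem 2.1(a), the possible cuts correspond to the probability vectors $\pi$ vanishing on $T$. In the original outcome coordinates, the normal of such a cut is proportional to the vector $u$ with

$$u_i=p\pi_i+a_i\quad(i<p),\qquad u_p=1+\varepsilon\pi_p,\qquad\text{where }\varepsilon=1/M=a_1/16.$$

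Let $U=\{1,\dots,p-1\}\setminus T$. If $U=\emptyset$, there is only one cut and (9) requires nothing of it. Assume that $U\ne\emptyset$.

For $\omega\in[3/4,1]$, set $\pi_i=(\omega-a_i)/p$ for $i\in U$, and put the remaining weight, which is positive, on $\pi_p$. These weights satisfy the bounds in (9), and $u_i=\omega$ on $U$.

The linear span of the normal cone is spanned by $u$ and the vectors $pe_i-\varepsilon e_p$, $i\in U$. The vector $e-\langle e,u\rangle u/\|u\|^2$ is orthogonal to $u$. It is orthogonal to the other spanning vectors exactly when

$$g(\omega):=\sum_{j=1}^pu_j(\omega-u_j)-\frac\varepsilon p\sum_{j=1}^pu_j(u_p-u_j)=0.$$

In that case every $u'$ in the normal cone with $\langle e,u'\rangle\ge1$ satisfies

$$1\le\langle e,u'\rangle=\frac{\langle e,u\rangle\langle u,u'\rangle}{\|u\|^2}\le\frac{\langle e,u\rangle}{\|u\|}\,\|u'\|.$$

A zero of $g$ therefore identifies $u/\langle e,u\rangle$ as the unique optimal normal of least norm.

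To locate a zero, define

$$\omega_0(T)=\frac{1+\sum_{j\in T}a_j^2}{1+\sum_{j\in T}a_j}>\frac{12}{13}.$$

We have $|u_p(\omega-u_p)-(\omega-1)|\le2\varepsilon$ and $0\le u_j(u_p-u_j)\le1$. Hence

$$\Big|\,g(\omega)-\Big(1+\sum_{j\in T}a_j\Big)\big(\omega-\omega_0(T)\big)\Big|\le3\varepsilon. \tag{10}$$

Moreover, for any $T'\subseteq\{1,\dots,p-1\}$ and any $j<p$ outside $T'$,

$$\omega_0(T')-\omega_0(T'\cup\{j\})=\frac{a_j(\omega_0(T')-a_j)}{1+a_j+\sum_{i\in T'}a_i}>\frac{a_1}2=8\varepsilon. \tag{11}$$

Since $\omega_0(\emptyset)=1$, the interval of radius $3\varepsilon$ about $\omega_0(T)$ lies in $[3/4,1]$. By (10), it contains a zero $\omega(T)$ of $g$. By (11), $\omega(T')>\omega(T)$ whenever $\emptyset\ne T'\subsetneq T$. Thus the weights $\pi^T_i=(\omega(T)-a_i)/p$ satisfy (9).

(c) Let $\pi^T_i=1/(2p)$ for $i<p$ with $i\notin T$, and put the remaining weight on $\pi^T_p$. Then (9) holds. It remains to obtain this cut from a basic solution.

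Write the constraints of (M3), other than nonnegativity, as $B_xx+B_ss\ge b$, and subtract slack variables. With $m=-v$, the feasible set of (1) becomes

$$m\ge0,\qquad B_x^Tm\le u,\qquad B_s^Tm\le0,\qquad\langle e,u\rangle\ge1,\qquad u\ge0.$$

Give row (7) the multiplier $1/\alpha$. For each $i<p$, give the multiplier $1/(2p\alpha)$ to the row $x_i-s_i\ge0$ if $i\notin T$, and to the row $x_p-s_i\ge0$ if $i\in T$. Set all other multipliers to zero, and let $u=B_x^Tm=(\pi^T+c)/\alpha$.

This solution is feasible and yields the required cut. The cut passes through $w^k$ by Theorem 2.1(a), so the solution has value zero and is optimal.

It is also determined by its tight constraints. Once the zero multipliers are fixed, $B_s^Tm=0$ expresses all other multipliers through that of row (7). The equations $B_x^Tm=u$ then determine $u$, and $\langle e,u\rangle=1$ fixes the scale. Hence the solution is basic. In all other iterations the solver may return any basic optimal solution. □

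REMARK 3.2. The long runs are not caused by the nonefficient vertices that the bounds $y\ge\hat y$ create. Later versions of the algorithm dispense with these bounds, start from the ideal point, and search along a fixed direction [17]. Take the direction $e$ and problem (M1), so that the initial polyhedron is $\{x\ge0\}$. From a point $x\ge0$ with $t(x)>0$ and $I(x)\ne\emptyset$, the ray $x+\theta e$ enters $D$ at $\theta=t(x)/\alpha$. Exactly the inequalities $x_i\ge t$, $i\in I(x)$, are tight there. The proofs of Theorems 2.1(b) and 3.1(a) then give $2^p-1$ cuts for any positive weights, although $D$ has only $p+1$ vertices and $2p$ facets.

## 4. A fixed number of objectives

Let $\varphi(R)$ denote the number of nonempty faces of a polytope $R$. We now turn polytopes with many faces into long runs in the same dimension. The construction uses a hyperplane that separates many faces from a part of every facet, as in the dwarfed polytopes of [8].

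THEOREM 4.1. *Let $p\ge3$, let $R$ be a $p$-polytope with $f$ facets, and let $G$ be a proper face of $R$ that meets every facet. Let $\nu$ be the number of vertices of $R$ plus the number of edges with exactly one endpoint in $G$. There are a problem (MOLP) with $p$ objectives and points $\hat y,\bar p$ such that $Y$ has at most $2f+2p$ facets and at most $4^p\nu$ vertices, and some run has*

$$K\ge\varphi(R)/2.$$

*If $R$ is a pyramid with base $G$, then for every interior solver some selection of vertices gives this bound.*

*Proof. Step 1: placing $R$ in outcome space.* Choose an affine function $h$ that vanishes on $G$ and exceeds $2$ at all vertices of $R$ outside $G$. Let $\sigma_1\ge0,\dots,\sigma_r\ge0$ define the facets of $R$ other than $G$. Put

$$R_1=R\cap\{h\ge1\},\qquad F=R\cap\{h=1\},\qquad Z=\{\sigma_1,\dots,\sigma_r\ge0,\ h\ge2\}.$$

Both $R_1$ and $Z=R\cap\{h\ge2\}$ have at most $\nu$ vertices. Each facet $\sigma_i=0$ of $R$ has a vertex in $G$ and a vertex outside $G$. It therefore meets $F$ in a ridge of $R_1$.

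We create a simplex facet by at most $p-1$ vertex truncations, the first at a vertex of $F$. Suppose that the vertex to be truncated has as its vertex figure a $j$-fold pyramid over a polytope $B$, starting with $j=0$. After truncation, take the new vertex on an edge corresponding to a vertex of $B$. Its vertex figure is a $(j+1)$-fold pyramid over a vertex figure of $B$. After $p-2$ truncations we reach a simple vertex, and truncating it gives a simplex facet.

Make all truncations so shallow that they remove only points with $h<2$ and that the new facets lie in $\{h<2\}$. The resulting polytope $R_2$ has at most $2^{p-1}\nu$ vertices and at most $r+p$ facets. Only one vertex of $R_1$ has been removed. Since $p\ge3$, each ridge $F\cap\{\sigma_i=0\}$ survives and keeps a vertex outside the simplex facet.

Apply a projective map that sends the simplex facet to infinity. The rest of $R_2$ becomes a polyhedron $P'$ with a full-dimensional simplicial recession cone, which we take to be $-\mathbb R^p_+$. We keep the names $F$, $Z$ and $\sigma_i$. Let $\sigma_0$ and $\tau$ be the affine functions corresponding to $h-1$ and $h-2$. Then

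$$Z=P'\cap\{\tau\ge0\}=\{\sigma_1,\dots,\sigma_r\ge0,\ \tau\ge0\}$$

is bounded, and $\tau<0$ on $F=P'\cap\{\sigma_0=0\}$.

Every vertex of $P'$ is the unique maximizer of some positive weight vector. Rescale the coordinates so that a vertex of $F$ is the unique maximizer of $\langle e,y\rangle$. Choose $\hat y$ strictly below all vertices of $P'$ and $Z$, and put $Y'=P'\cap\{y\ge\hat y\}$ and $F'=F\cap Y'$. By Proposition 2.4, the algorithm can be run on $Y'$.

*Step 2: finding the old facets.* By compactness, there is $\delta>0$ such that $\tau<0$ on $Y'\cap\{\sigma_0\le\delta\}$. Choose $\bar p\in\operatorname{int}Y'$ with $\sigma_0(\bar p)\le\delta$, outside the hyperplanes of Proposition 2.3 for $Y'$. Take it so close to a relative interior point of $F'$ that the segment from $\bar p$ to any vertex of $S^0$ with $\sigma_0<0$ leaves $Y'$ through $F'$.

Begin a run on $Y'$ as follows. If $S^0$ has a vertex with $\sigma_0<0$, select it and obtain the cut $\sigma_0\ge0$. In either case, $\sigma_0=0$ now defines a face of the current polytope. While this face is larger than $F'$, select one of its vertices outside $F'$. Every boundary point $w^k$ found in this way satisfies $\sigma_0(w^k)\le\delta$, and so

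$$\tau(w^k)<0. \tag{12}$$

By Proposition 2.3, all these cuts define facets of $Y'$ and do not depend on the solver.

The process ends with a polytope $S\supseteq Y'$ for which $S\cap\{\sigma_0=0\}=F'$. For $1\le i\le r$, the ridge $F'\cap\{\sigma_i=0\}$ of $Y'$ is a facet of $F'$. It must therefore lie in a second constraint hyperplane of $S$. The hyperplane of $S^0$ with normal $e$ touches $Y'$ in only one point, so this second hyperplane defines a facet of $Y'$. A ridge lies in exactly two facets, and hence $\sigma_i\ge0$ is one of the cuts. In particular,

$$S\cap\{\tau\ge0\}=Z\subseteq Y'. \tag{13}$$

*Step 3: defining the problem.* Scale $\sigma_1,\dots,\sigma_r$ so that they equal $1$ at $\bar p$. For a number $\varepsilon>0$ to be fixed in Step 4, put $t=\varepsilon\tau$ and

$$P=\{y\in P'\mid\sigma_i(y)\ge t(y),\ i=1,\dots,r\},\qquad Y=P\cap\{y\ge\hat y\}.$$

The polyhedra $P$ and $P'$ agree where $\tau\le0$. They differ only within the bounded set $Z$, so they have the same recession cone. Every vertex of $P$ is a vertex of $P'$ or lies in $Z$, and is thus greater than $\hat y$. By Proposition 2.4, $P$ and $Y$ arise from a problem (MOLP), and $Y$ has at most $2r+2p\le2f+2p$ facets.

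To count vertices, regard the affine functions as linear functions on $\mathbb R^{p+1}$, and define $\psi(z)=z-t(z)(\bar p,1)$. Since $t(\bar p)<0$, this linear map is invertible, and

$$\sigma_i\circ\psi=\sigma_i-t,\qquad t\circ\psi=(1-t(\bar p))\,t.$$

Hence $P\cap\{\tau\ge0\}$ is projectively equivalent to $Z$ and has at most $\nu$ vertices. The part $P\cap\{\tau\le0\}$ has at most $2^{p-1}\nu+\nu$ vertices. Thus $|E|\le2^p\nu$, and $Y$ has at most $4^p\nu$ vertices.

*Step 4: the long run.* The polytopes $Y\subseteq Y'$ have the same initial simplex, because the maximizer of $\langle e,y\rangle$ lies in $F$. They agree near $\bar p$ and, by (12), near every $w^k$ of Step 2. The iterations of Step 2 are therefore also the beginning of a run on $Y$. When they end, (3) holds by construction and (4) follows from Step 2 and (13).

Every face of $R$ not contained in $G$ has relative interior points with $h>2$. The family $\mathcal I$ thus corresponds to the proper faces of $R$ not contained in $G$, and it does not depend on $\varepsilon$.

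For each $I\in\mathcal I$, fix $y_I\in Z$ with $I(y_I)=I$ and $\tau(y_I)>0$. Choose $\varepsilon$ so small that

$$\varepsilon\tau(y_I)\le\sigma_i(y_I)/r\quad\text{for all } I\in\mathcal I \text{ and } i\notin I.$$

All weights of at least $1/r$ are then safe. Using equal weights in (5), Theorem 2.1 gives $|\mathcal I|$ further cuts.

If $R$ is a pyramid with base $G$, every positive number is safe. For the apex, $I=\{1,\dots,r\}$ and there is nothing to check. Every other face counted by $\mathcal I$ has a relative interior point with $h=2$, and we may take $y_I$ arbitrarily close to its image. Theorem 2.1 then applies to every interior solver.

It remains to count $\mathcal I$. Each face $H$ of $G$, including the empty face, is a facet of some face $H'$ of $R$ not contained in $G$. Then $H'\cap G=H$, so $H\mapsto H'$ is injective. At least half of the $\varphi(R)+1$ faces of $R$ are therefore not contained in $G$, and $|\mathcal I|\ge(\varphi(R)-1)/2$. Step 2 made at least one cut, so $K\ge\varphi(R)/2$. □

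Let $\varphi_d(N)$ be the largest number of nonempty faces of a $d$-polytope with at most $N$ vertices and facets in total. Let $\kappa_p(N)$ be the largest $K$ over all runs with $p$ objectives in which $Y$ has at most $N$ vertices and facets in total.

COROLLARY 4.1. *Fix $p$.*

(a) *If $p\ge4$, the largest $K$ over all runs in which $Y$ has at most $f$ facets is $\Theta(f^{\lfloor p/2\rfloor})$.*

(b) *If $p\ge5$, then $\kappa_p(N)=\Omega(N^{\lfloor(p+1)/3\rfloor})$.*

(c) *If $p\ge3$, then for all sufficiently large $N$,*

$$\varphi_{p-1}(N/4^{p+1})\le\kappa_p(N)\le\varphi_p(N).$$

*For every interior solver, some problem, initialization and selection of vertices achieve this lower bound.*

*Proof.* The upper bounds follow from Proposition 2.2 and, in (a), from the fact that a $p$-polytope with $f$ facets has $O(f^{\lfloor p/2\rfloor})$ faces [4].

(a) Let $R$ be the polar of a cyclic $p$-polytope with $\lfloor f/2\rfloor-p$ vertices. It has $\Omega(f^{\lfloor p/2\rfloor})$ faces. Since $p\ge4$, any two of its facets meet, so any facet can serve as $G$ in Theorem 4.1.

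(b) We use joins of polygons, a known source of polytopes with few vertices and facets but many faces. Write $p=3k-1+j$ with $k=\lfloor(p+1)/3\rfloor\ge2$ and $0\le j\le2$. Let $R$ be the join of $k$ polygons with $s$ sides each and of $j$ points. It has dimension $p$, has $ks+j$ vertices and $ks+j$ facets, and has more than $s^k$ faces.

Every facet contains the whole first polygon or the whole second polygon. An edge $G$ joining these two polygons therefore meets every facet, and $\nu\le3(ks+j)$. Apply Theorem 4.1 with $s$ proportional to $N$.

(c) Let $Q$ be a $(p-1)$-polytope with $v$ vertices and $f'$ facets, and let $R$ be the pyramid with base $G=Q$. Then $\nu=2v+1$, $f=f'+1$ and $\varphi(R)=2\varphi(Q)+1$. The polytope $Y$ of Theorem 4.1 has at most $4^{p+1}(v+f')$ vertices and facets in total, and $K\ge\varphi(Q)$. □

## 5. Conclusions

A small efficient outcome set does not guarantee that Benson's algorithm solves few linear programs. With $p+1$ efficient extreme outcomes and $3p$ facets, it can make exponentially many cuts under natural rules for its choices. For fixed $p$, the bound obtained by counting faces has the correct order in terms of the number of facets. In terms of vertices and facets together, the worst case lies between the extremal face counts in dimensions $p-1$ and $p$.

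The facet-producing procedures of [3, 6] therefore reduce the worst-case number of cuts by an exponential factor. By Proposition 2.3, so does a generic choice of the interior point.

We have not determined the exact order of $\kappa_p(N)$. We also do not know whether some vertex selection rule keeps $K$ polynomial in the size of $Y$ for all interior points and all solvers.
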